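# Two inequalities decide which input distributions can achieve capacity $C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $C>0$ (in nats), and let $k=\lfloor e^C\rfloor$ and $\eta(t)=-t\log t$. We prove that a distribution $p_1\ge\dots\ge p_m$ achieves the capacity of some finite discrete memoryless channel (DMC) of capacity $C$ if and only if
$$
p_1\le e^{-C}\qquad\text{and}\qquad \eta\Big(e^C\sum_{i>k}p_i\Big)\le\sum_{i\le k}\eta\big(1-e^Cp_i\big).
$$
This replaces the known bound $p_1<1-\frac1e$ by an exact description. It also gives, at every capacity, the best possible bound on the total probability of any number of symbols. The same inequalities describe the optimal inputs of finite-dimensional classical-quantum channels. With a different function $\eta$, they describe the inputs that achieve the Rényi capacity of a DMC for every finite order $\alpha\ge\frac12$.

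## I. Introduction

Suppose that we know the capacity $C>0$ of a discrete memoryless channel and nothing else. What can its capacity achieving input distribution look like? Two restrictions are known. The first is that every symbol has probability less than $1-\frac1e$. This is the main theorem of Kumar and Manolakos [1]. It goes back to Silverman [2] for binary channels and to Majani and Rumsey [3] for binary inputs, and the general bound already appears in Liang [4] and in Shulman and Feder [5]. The second is that every symbol has probability at most $e^{-C}$. See Dytso, Barletta and Shamai [6], who also refine this bound when the contraction coefficient of the channel is known.

Are these the only restrictions? They are not, and the main result of this work is the complete list. Let $k=\lfloor e^C\rfloor$ and $\eta(t)=-t\log t$. A distribution with probabilities $p_1\ge\dots\ge p_m$ achieves the capacity of some finite DMC of capacity $C$ if and only if
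$$
p_1\le e^{-C},\tag{1}
$$
$$
\eta\Big(e^C\sum_{i>k}p_i\Big)\le\sum_{i\le k}\eta\big(1-e^Cp_i\big).\tag{2}
$$
Here the output alphabet may be chosen freely. Since the conditions are sufficient, no restriction that depends only on $C$ can improve on them.

For $0<C<\log2$, the conditions give a sharp bound on $p_1$ that is strictly below both known bounds. For larger $C$, unless $e^C$ is an integer, they restrict the $k$ most frequent symbols jointly. Letting $C\to0$ shows that *every* distribution with $p_1<1-\frac1e$ achieves the capacity of some nontrivial channel, which closes the gap between the necessary and the sufficient condition of [1].

One may then ask whether quantum outputs make new input distributions possible. In finite dimension they do not. We also show that the description holds, with a different $\eta$, for the Rényi capacity of a DMC of finite order $\alpha\ge\frac12$, and that it fails for $\alpha<\frac12$.

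Section II sets up the notation. Section III studies the channels that meet (2) with equality. Section IV proves that (1) and (2) are necessary, and Section V proves that they are sufficient. Section VI derives the sharp bounds on symbol probabilities, and Section VII treats quantum outputs and Rényi capacity.

## II. Preliminaries

Logarithms are natural, $\eta(0)=0$, and all alphabets are finite. A DMC $W$ has rows $W_x$, $x\in\mathcal X$, which are distributions on $\mathcal Y$. We write $m=|\mathcal X|$.

**Definition.** A distribution $P$ on $\mathcal X$ is *$C$-optimal* if it achieves the capacity of some DMC with input alphabet $\mathcal X$ and capacity $C$.

We use the Kuhn–Tucker conditions [7, Sec. 4.5]. Let $Q=\sum_xP(x)W_x$. Then $P$ achieves capacity, and the capacity is $C$, if and only if
$$
D(W_x\|Q)\le C\ \text{ for all }x,\quad\text{with equality when }P(x)>0.\tag{3}
$$
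All capacity achieving inputs of a channel induce the same $Q$.

It is convenient to absorb $C$ into the input distribution. Define the *weights* $w_x=e^CP(x)$ and the *output measure* $\mu=\sum_xw_xW_x=e^CQ$. Sums over $y$ will run over the support of $\mu$. For a distribution $V$ on this support, put
$$
D(V\|\mu)=\sum_yV(y)\log\frac{V(y)}{\mu(y)}=-\sum_y\mu(y)\,\eta\Big(\frac{V(y)}{\mu(y)}\Big).\tag{4}
$$
This is strictly convex in $V$, and for $r\ge0$,
$$
\sum_y\mu(y)\,\eta\Big(\frac{rV(y)}{\mu(y)}\Big)=\eta(r)-rD(V\|\mu).\tag{5}
$$

**Definition.** A nonzero vector $w\ge0$ is *realizable* if some DMC satisfies $D(W_x\|\mu)=0$ for every $x$ with $w_x>0$. We say that this DMC *realizes* $w$.

We have $D(W_x\|\mu)=D(W_x\|Q)-C$, and a symbol of weight zero can be given a copy of the row of a symbol of positive weight. So by (3), $P$ is $C$-optimal if and only if $e^CP$ is realizable.

For $w\in[0,1]^m$ with total weight at least $1$, write $\sum_xw_x=k+\theta$, where $k$ is an integer and $0\le\theta<1$. For $S\subseteq\mathcal X$, let
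$$
F_S(w)=\sum_{x\in S}\eta(1-w_x)-\eta\Big(\sum_{x\notin S}w_x\Big).\tag{6}
$$

**Definition.** Such a vector $w$ is *admissible* if $F_S(w)\ge0$ for all $S$ with $|S|=k$.

When $|S|=k$, the quantity $F_S(w)$ depends only on the $k$ numbers $u_x=1-w_x$, $x\in S$. It equals
$$
F(u)=\sum_{i=1}^k\eta(u_i)-\eta\Big(\theta+\sum_{i=1}^ku_i\Big).\tag{7}
$$
The function $F$ is symmetric, and it is nondecreasing in each $u_i$ because $\eta$ is concave. Hence $F_S(w)$ is smallest when $S$ holds the $k$ largest weights. Therefore $P$ satisfies (1) and (2) if and only if $e^CP$ is admissible. Our goal is to show that realizable and admissible vectors are the same.

## III. Noiseless Inputs, One Noisy Input

The constant $1-\frac1e$ is approached by very noisy Z-channels [1], [2]. The Z-channel is also the binary-input channel of given capacity on which the uniform input performs worst [5]. We start from its analogue with $k$ noiseless inputs.

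**Lemma 1.** *Let $w\in[0,1]^m$ have total weight $k+\theta\ge1$. If $F_S(w)=0$ for some $S$ with $|S|=k$, then $w$ is realizable.*

**Proof.** Let $u_x=1-w_x$ for $x\in S$, and let $r=\sum_{x\notin S}w_x=\theta+\sum_{x\in S}u_x$. Take the output alphabet $S\cup\{*\}$, and let each $x\in S$ be received as $x$. If $r=0$, this already realizes $w$. Otherwise, give all symbols outside $S$ the same row $V$, where
$$
V(x)=\frac{u_x}{r}\quad(x\in S),\qquad V(*)=\frac\theta r.
$$
Then $\mu(x)=1$ for $x\in S$ and $\mu(*)=\theta$. Thus $D(W_x\|\mu)=0$ for $x\in S$. By (5),
$$
rD(V\|\mu)=\eta(r)-\sum_{x\in S}\eta(u_x)-\theta\,\eta(1)=-F_S(w)=0.\qquad\blacksquare
$$

For example, $k=1$ and $u=\theta=\frac14$ give the Z-channel with crossover probability $\frac12$. It has $C=\log\frac54$ and $P=(\frac35,\frac25)$.

Taking $k=2$, $u=(\frac1{16},\frac1{16})$ and $\theta=\frac18$ gives $C=\log\frac{17}8$ and $P=(\frac{15}{34},\frac{15}{34},\frac2{17})$. This is the optimal input of the binomial channel with two trials [8, Table I].

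Next we show that no channel has a more concentrated optimal input than (2) allows.

## IV. Multiple Input, Multiple Output

As in [1], we merge input symbols into one. We also use the observation of [6, Theorem 4] that $e^CP(x)$ is the geometric mean of the posterior probability of $x$ when $x$ is sent. The following lemma turns this observation into a sharp bound.

**Lemma 2.** *Let $T$ take finitely many values in $(0,1]$, and suppose that $\mathbf E\log T=\log w$. Then*
$$
\mathbf E\,\frac{\eta(1-T)}{T}\le\frac{\eta(1-w)}{w}.
$$

The proof is in the Appendix.

**Theorem 1.** *Let $P$ achieve the capacity $C>0$ of a DMC, and let $w=e^CP$. Then $w_x\le1$ for all $x$, and $F_S(w)\ge0$ for every $S\subseteq\mathcal X$. In particular, (1) and (2) hold.*

**Proof.** Let $\pi_x(y)=w_xW_x(y)/\mu(y)$ be the posterior probability of $x$. If $w_x>0$, then $D(W_x\|\mu)=0$, which says that
$$
\sum_{y:\,W_x(y)>0}W_x(y)\log\pi_x(y)=\log w_x.\tag{8}
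$$
Since $\pi_x\le1$, this gives $w_x\le1$.

Now fix $S$ and let $r=\sum_{x\notin S}w_x$. If $r=0$, then $F_S(w)\ge0$ because $\eta\ge0$ on $[0,1]$. Otherwise, let $V=\frac1r\sum_{x\notin S}w_xW_x$. We have
$$
\begin{aligned}
\eta(r)&\overset{(a)}{\le}\sum_y\mu(y)\,\eta\Big(\frac{rV(y)}{\mu(y)}\Big)
=\sum_y\mu(y)\,\eta\Big(1-\sum_{x\in S}\pi_x(y)\Big)\\
&\overset{(b)}{\le}\sum_{x\in S}\sum_y\mu(y)\,\eta\big(1-\pi_x(y)\big)\\
&\overset{(c)}{=}\sum_{x\in S:\,w_x>0}w_x\sum_{y:\,W_x(y)>0}W_x(y)\,\frac{\eta(1-\pi_x(y))}{\pi_x(y)}\\
&\overset{(d)}{\le}\sum_{x\in S}\eta(1-w_x),
\end{aligned}
$$
where

- $(a)$ uses (5) and $D(V\|\mu)\le0$, which holds by convexity.
- $(b)$ holds because $t\mapsto\eta(1-t)$ is concave on $[0,1]$ and vanishes at $0$, and is therefore subadditive.
- $(c)$ uses $\mu\pi_x=w_xW_x$. The terms with $\pi_x(y)=0$ vanish.
- $(d)$ is Lemma 2 for $T=\pi_x(Y)$ with $Y\sim W_x$. Its hypothesis is (8).

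This is the inequality $F_S(w)\ge0$. $\blacksquare$

## V. Sufficient Conditions for Optimality

We now construct a channel for every distribution that passes the test. The construction mixes several channels in such a way that the receiver learns which one was used.

**Lemma 3.** *Fix weights $w$. Let the channels $W^j$ have the same input alphabet, disjoint output alphabets and output measures $\mu^j$. Let $W$ use $W^j$ with probability $\lambda_j>0$, independently of the input. Then, whenever $w_x>0$,*
$$
D(W_x\|\mu)=\sum_j\lambda_jD(W^j_x\|\mu^j).
$$

**Proof.** On the $j$th output alphabet, $W_x=\lambda_jW_x^j$ and $\mu=\lambda_j\mu^j$. Substitute these in (4). $\blacksquare$

**Theorem 2.** *Let $C>0$. If $P$ satisfies (1) and (2), then $P$ is $C$-optimal. If, in addition, all $p_i$ are positive and both inequalities are strict, the channel can be chosen so that $P$ is its only capacity achieving input.*

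**Proof.** We show by induction on $m$ that every admissible $w$ is realizable. For $m=1$, the only admissible vector is $w=(1)$, and any channel realizes it. Let $m\ge2$. Call $w$ *interior* if $0<w_x<1$ for all $x$ and $F_S(w)>0$ for all $S$ with $|S|=k$.

*Step 1: admissible vectors that are not interior.* There are three cases.

- Some $w_x$ is zero. Deleting $x$ leaves an admissible vector, which is realizable by induction. Hence so is $w$.
- All weights are positive and some $w_x$ equals $1$. If $k=1$, then $0\le F_{\{x\}}(w)=-\eta(\theta)$ forces $\theta=0$, which is impossible with $m\ge2$ positive weights. So $k\ge2$. Deleting $x$ leaves a vector $w'$ of total weight $(k-1)+\theta$, and $F_{S'}(w')=F_{S'\cup\{x\}}(w)\ge0$ whenever $|S'|=k-1$. By induction, some channel realizes $w'$. Add the input $x$, and let it always produce a new output of its own. That output has measure $1$, so the enlarged channel realizes $w$.
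- Some $F_S(w)$ with $|S|=k$ is zero. Then Lemma 1 applies.

From now on, let $w$ be interior. Its total weight $c$ exceeds $1$, because $F$ is identically zero when $k=1$ and $\theta=0$.

*Step 2: one channel for each symbol.* Fix $b\in\mathcal X$. We construct a channel $W^b$ whose output measure $\mu^b$ under the weights $w$ satisfies
$$
D(W^b_x\|\mu^b)=0\quad(x\ne b),\qquad D(W^b_b\|\mu^b)=-s_b<0.\tag{9}
$$
Move weight away from $b$ along the path
$$
w_b(t)=(1-t)w_b,\qquad w_x(t)=w_x+\frac{t\,w_b}{m-1}\quad(x\ne b),\qquad 0\le t\le1.
$$
The total weight stays equal to $c$. Among vectors of total weight $c$, being interior is an open condition. Since $w(0)$ is interior and $w(1)$ is not, there is a first $t^*>0$ at which $v=w(t^*)$ is not interior. By continuity, $v$ is admissible. By Step 1, some channel $U$ realizes $v$. Let $\mu^b=\sum_xv_xU_x$, and define
$$
W^b_x=U_x\quad(x\ne b),\qquad W^b_b=\frac1{w_b}\Big(v_bU_b+\sum_{x\ne b}(v_x-w_x)U_x\Big).
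$$
Then $\sum_xw_xW^b_x=\mu^b$. For $x\ne b$ we have $v_x>w_x>0$, which gives the first part of (9).

The row $W^b_b$ is a convex combination, with positive coefficients, of all the rows $U_x$ with $v_x>0$. Each of these rows has $D(U_x\|\mu^b)=0$. They are not all equal: a common row $V$ would give $\mu^b=cV$ and $D(V\|\mu^b)=-c\,\eta(1/c)<0$. Strict convexity now gives the second part of (9).

*Step 3: mixing.* Let $W^*$ be the noiseless channel on $\mathcal X$. Its output measure is $\mu^*=w$, and
$$
a_x:=D(W^*_x\|\mu^*)=-w_x\,\eta(1/w_x)>0
$$
because $w_x<1$. Make the output alphabets of $W^*$ and the $W^b$ disjoint, and mix these channels with probabilities
$$
\lambda_*=\Big(1+\sum_b\frac{a_b}{s_b}\Big)^{-1},\qquad\lambda_b=\lambda_*\frac{a_b}{s_b}.
$$
By Lemma 3 and (9), the resulting channel $W$ satisfies $D(W_x\|\mu)=\lambda_*a_x-\lambda_xs_x=0$ for all $x$. So $w$ is realizable, and the induction is finished.

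Finally, under the additional hypotheses of the theorem, $e^CP$ is interior. Since $\lambda_*>0$, the rows of the channel in Step 3 are linearly independent. The capacity achieving output distribution is unique, so the capacity achieving input is unique as well. $\blacksquare$

**Remark.** For the first assertion, $2m$ outputs are enough. By (5), realizability says that the vectors $(\pi_x(y),\eta(\pi_x(y)))_{x}\in\mathbb R^{2m}$, with coefficients $\mu(y)$, add up to $(w_x,\eta(w_x))_x$. By Carathéodory's theorem for cones, the same sum is obtained with new coefficients $\mu'(y)\ge0$, at most $2m$ of which are nonzero. The rows $\mu'\pi_x/w_x$ then realize $w$.

## VI. Maximum Symbol Probability at a Given Capacity

Let $C>0$, $k=\lfloor e^C\rfloor$ and $\theta=e^C-k$. Define
$$
G(u)=F(u,\dots,u)=k\,\eta(u)-\eta(\theta+ku).
$$
Since $k\ge2$ or $\theta>0$, we have $G'(u)=k\log\frac{\theta+ku}{u}>0$ for $u>0$. Also $G(0)\le0\le G(\frac{1-\theta}k)$. So $G$ has a unique root $u_C$ in $[0,1]$, and $u_C=0$ exactly when $\theta=0$.

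**Corollary 1.** *Let $C>0$. Over all finite alphabets, the largest probability that a $C$-optimal distribution gives to a set of at most $j$ symbols is*
$$
\begin{cases}
je^{-C}&\text{if } j<k,\\
k(1-u_C)e^{-C}&\text{if } j=k,\\
1&\text{if } j>k.
\end{cases}
$$

**Proof.** For $j<k$, the upper bound is (1). To attain it, choose $u'\in[0,1-\theta]$ with $\eta(u')=\eta(\theta+u')$, which exists by the intermediate value theorem. Then apply Lemma 1 with $u=(0,\dots,0,u')$.

For $j=k$, let $\bar u$ be the average of $u_i=1-e^Cp_i$ over $i\le k$. By (2) and the concavity of $\eta$, we have $0\le F(u)\le G(\bar u)$. Hence $\bar u\ge u_C$, which is the upper bound. Lemma 1 with $u=(u_C,\dots,u_C)$ and one further symbol attains it. This distribution has $k+1$ symbols, so it also settles $j>k$. $\blacksquare$

As an example, take $C=\log\frac{17}8$. One symbol can have probability $\frac8{17}$, but two symbols together can have at most $\frac{15}{17}$. Thus $(0.45,0.45,0.1)$ is not $C$-optimal, although it obeys the best possible bound on each single symbol.

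**Corollary 2.** *Let $0<C<\log2$ and $\varphi(C)=(1-u_C)e^{-C}$. A distribution is $C$-optimal if and only if $p_1\le\varphi(C)$. Moreover, $\varphi(C)<e^{-C}$,*
$$
\varphi(C)<\frac12+\Big(\frac12-\frac1e\Big)e^{-C}<1-\frac1e,\tag{10}
$$
*and $\varphi(C)\to1-\frac1e$ as $C\to0$.*

**Proof.** Here $k=1$ and $\theta=e^C-1>0$. Conditions (1) and (2) say that $u=1-e^Cp_1$ satisfies $u\ge0$ and $G(u)\ge0$. This is equivalent to $u\ge u_C$, that is, to $p_1\le\varphi(C)$. Since $u_C>0$, we get $\varphi(C)<e^{-C}$. By Jensen's inequality,
$$
0=G(u_C)=\int_{u_C}^{u_C+\theta}(1+\log t)\,dt<\theta\Big(1+\log\big(u_C+\tfrac\theta2\big)\Big).
$$
Hence $u_C>\frac1e-\frac\theta2$, which rearranges to (10). The integrand must change sign, so $u_C<\frac1e$. Therefore $u_C\to\frac1e$ as $C\to0$. $\blacksquare$

The bound $\varphi(C)$ is attained by the Z-channel of capacity $C$, in keeping with its extremal role for binary inputs in [5]. For instance, $\varphi(\log\frac54)=0.6$, while the two known bounds give about $0.632$ and $0.8$.

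**Corollary 3.** *A distribution achieves the capacity of some DMC of positive capacity if and only if $p_1<1-\frac1e$.*

**Proof.** Necessity follows from (10) when $C<\log2$, and from (1) otherwise. If $p_1<1-\frac1e$, then $p_1<\varphi(C)$ for all small $C$, and Corollary 2 applies. $\blacksquare$

**Corollary 4.** *For each $C>0$, the $C$-optimal distributions on $\mathcal X$ form a convex set. If $e^C$ is an integer, this set is described by (1) alone.*

**Proof.** With $r=\theta+\sum_iu_i$, we have $F(u)=\sum_iu_i\log\frac r{u_i}+\theta\log r$, which is concave in $u$. So each constraint $F_S\ge0$ with $|S|=k$ is convex. If $\theta=0$, every term is nonnegative and these constraints always hold. $\blacksquare$

## VII. Quantum Outputs and Rényi Capacity

A classical-quantum channel assigns to each $x\in\mathcal X$ a density matrix $\rho_x$ on a finite-dimensional space. For positive definite $A$, write $D(\rho\|A)=\operatorname{Tr}\rho(\log\rho-\log A)$, which is convex in $\rho$.

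The Holevo capacity is $C=\max_P\sum_xP(x)D(\rho_x\|\bar\rho)$, where $\bar\rho=\sum_xP(x)\rho_x$ and the space is restricted to the support of $\bar\rho$. A maximizing $P$ satisfies $D(\rho_x\|\bar\rho)=C$ whenever $P(x)>0$ [9].

Posterior probabilities are no longer available, so we replace Lemma 2 by the following lemma.

**Lemma 4.** *Let $\rho$ be a density matrix and $g(A)=e^{-D(\rho\|A)}$. If $A$ is positive definite, $t\ge0$ and $B\succeq t\rho$, then $g(A+B)\ge g(A)+t$.*

The proof is in the Appendix.

**Theorem 3.** *Let $C>0$. A distribution $P$ achieves the Holevo capacity of some finite-dimensional classical-quantum channel of Holevo capacity $C$ if and only if (1) and (2) hold.*

**Proof.** Sufficiency follows from Theorem 2 by taking diagonal matrices.

For necessity, we show that $w=e^CP$ satisfies $w_x\le1$ for all $x$ and $F_S(w)\ge0$ for all $S$. Symbols of weight zero do not affect these inequalities, so we delete them. Let $M=\sum_xw_x\rho_x$, which is positive definite on the restricted space. Then $D(\rho_x\|M)=0$ for all $x$.

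Fix $S$, and put $B=\sum_{x\in S}w_x\rho_x$ and $M_s=M-sB$. For $0\le s<1$, the matrix $M_s\succeq(1-s)M$ is positive definite. For $x\in S$, Lemma 4 with $\rho=\rho_x$ gives
$$
1=g(M_s+sB)\ge g(M_s)+sw_x.
$$
Hence $sw_x<1$ for all $s<1$, and so $w_x\le1$. Since $S$ is arbitrary, this holds for every $x$. The same inequality gives
$$
\operatorname{Tr}\rho_x(\log M_s-\log M)=\log g(M_s)\le\log(1-sw_x).\tag{11}
$$
The function $\psi(s)=\operatorname{Tr}\eta(M_s)+\operatorname{Tr}M_s\log M$ is continuous on $[0,1]$, and $\psi(0)=0$. For $s<1$, (11) gives
$$
\begin{aligned}
\psi'(s)&=\operatorname{Tr}B\,(I+\log M_s-\log M)\\
&\le\sum_{x\in S}w_x\big(1+\log(1-sw_x)\big)=\frac d{ds}\sum_{x\in S}\eta(1-sw_x).
\end{aligned}
$$
Integrating, we obtain $\psi(1)\le\sum_{x\in S}\eta(1-w_x)$.

Let $r=\sum_{x\notin S}w_x$. If $r=0$, then $F_S(w)\ge0$ is immediate. Otherwise $M_1=r\tau$, where $\tau$ is a convex combination of the $\rho_x$ with $x\notin S$. Convexity gives $D(\tau\|M)\le0$, so $\psi(1)=\eta(r)-rD(\tau\|M)\ge\eta(r)$. Thus $F_S(w)\ge0$. $\blacksquare$

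In particular, the bounds of Section VI hold for every finite ensemble that attains the one-shot Holevo capacity $C>0$ of a finite-dimensional quantum channel.

We return to classical channels. For $0<\alpha<\infty$ with $\alpha\ne1$, let $\beta=1/\alpha$. Sibson's information of order $\alpha$ [11] is
$$
I_\alpha(P)=\frac{\log\Phi(P)}{1-\beta},\qquad\Phi(P)=\sum_yA(y)^\beta,\qquad A(y)=\sum_xP(x)W_x(y)^\alpha.
$$
Its maximum over $P$ is the Rényi capacity of order $\alpha$. In Gallager's notation, $I_\alpha(P)=E_0(\beta-1,P)/(\beta-1)$.

**Theorem 4.** *Let $C>0$ and $\frac12\le\alpha<\infty$, $\alpha\ne1$. A distribution $P$ maximizes $I_\alpha$ for some DMC of order-$\alpha$ Rényi capacity $C$ if and only if (1) and (2) hold with $\eta$ replaced by*
$$
\eta_\beta(t)=\frac{t-t^\beta}{\beta-1}.
$$

**Proof.** Define $D_\beta$ by the last expression in (4), with $\eta_\beta$ in place of $\eta$. Explicitly,
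$$
D_\beta(V\|\mu)=\frac1{\beta-1}\Big(\sum_y\mu(y)\Big(\frac{V(y)}{\mu(y)}\Big)^\beta-1\Big).
$$
Define realizable and admissible vectors using $D_\beta$ and $\eta_\beta$.

*Step 1: $P$ is optimal for some DMC of Rényi capacity $C$ if and only if $w=e^CP$ is realizable.* Symbols of probability zero may be deleted, or added back as copies of other rows. So assume $P>0$, and discard unused outputs.

The function $\Phi$ is convex for $\beta>1$ and concave for $\beta<1$. Hence $P$ maximizes $I_\alpha$ exactly when all partial derivatives of $\Phi$ at $P$ are equal. Thus $P$ is optimal with value $C$ exactly when $\sum_yW_x(y)^\alpha A(y)^{\beta-1}=e^{(1-\beta)C}$ for all $x$. With $\mu=(\sum_xw_xW_x^\alpha)^\beta$, this reads
$$
\sum_yW_x(y)^\alpha\mu(y)^{1-\alpha}=1\quad\text{for all }x.\tag{12}
$$
If (12) holds, the rows $V_x=W_x^\alpha\mu^{1-\alpha}$ are distributions. They satisfy $\sum_xw_xV_x=\mu$ and $\sum_y\mu\,(V_x/\mu)^\beta=\sum_yW_x(y)=1$, so $V$ realizes $w$.

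Conversely, let $V$ realize $w$ with output measure $\mu$. Then the rows $W_x=\mu\,(V_x/\mu)^\beta$ are distributions, $\sum_xw_xW_x^\alpha=\mu^\alpha$, and (12) holds.

*Step 2: admissible vectors are realizable.* The function $\eta_\beta$ is continuous and strictly concave on $[0,\infty)$, and it vanishes at $0$ and $1$. Identity (5) holds with $r^\beta D_\beta$ in place of $rD$. The monotonicity of $F$, Lemmas 1 and 3, and Steps 1–3 of the proof of Theorem 2 use only these facts and the last expression in (4). They therefore apply unchanged.

*Step 3: realizable vectors are admissible.* In the proof of Theorem 1, equation (8) becomes $\mathbf E\,T^{\beta-1}=w_x^{\beta-1}$, where $T=\pi_x(Y)$ and $Y$ is drawn from row $x$ of the realizing channel. This again gives $w_x\le1$. Steps $(a)$–$(c)$ use only the facts listed in Step 2. For $(d)$ we need Lemma 2 for $\eta_\beta$ under this hypothesis, with $0<\beta\le2$. That version is proved in the Appendix. $\blacksquare$

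**Remark.** The restriction $\alpha\ge\frac12$ is needed. The uniform input is optimal for every binary symmetric channel, and for this input (2) reads $\eta_\beta(\frac{1+\theta}2)\le\eta_\beta(\frac{1-\theta}2)$. When $\beta>2$ we have $\eta_\beta'(\frac12)>0$, so this fails for small $\theta>0$.

## VIII. Appendix

**Proof of Lemma 2.** We treat all $0<\beta\le2$ at once, with $\eta_1=\eta$. The hypothesis is that $w$ is the power mean of $T$ of order $\beta-1$. This means $\mathbf E\,T^{\beta-1}=w^{\beta-1}$ for $\beta\ne1$, and $\mathbf E\log T=\log w$ for $\beta=1$.

The binomial series, or the logarithmic series when $\beta=1$, gives
$$
\frac{\eta_\beta(1-t)}t=1-\sum_{n\ge1}c_nt^n\quad(0<t\le1),\qquad c_n=\frac{\beta}{(n+1)!}\prod_{j=2}^n(j-\beta).
$$
All $c_n$ are nonnegative because $\beta\le2$. In particular, $c_n=\frac1{n(n+1)}$ when $\beta=1$. For each $n\ge1$ we have $n\ge\beta-1$, so the power mean inequality gives $\mathbf E\,T^n\ge w^n$. Taking expectations in the series proves the lemma. $\blacksquare$

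**Proof of Lemma 4.** The logarithm is operator monotone and operator concave [10, Ch. V]. So, on positive definite matrices, $g$ is monotone and $\log g$ is concave. Also, $g(cA)=c\,g(A)$ for $c>0$.

As in the standard proof of Minkowski's determinant inequality, these properties make $g$ superadditive. Indeed, let $a=g(A)$ and $a'=g(A')$. The matrix $(A+A')/(a+a')$ is a convex combination of $A/a$ and $A'/a'$, at both of which $g=1$. Hence $g(A+A')\ge a+a'$.

Take $A'=B+\epsilon I$ with $\epsilon>0$, and let $\lambda_i$ be the nonzero eigenvalues of $\rho$. Then
$$
g(A')\ge g(t\rho+\epsilon I)=\prod_i\Big(t+\frac\epsilon{\lambda_i}\Big)^{\lambda_i}\ge t.
$$
Thus $g(A+B+\epsilon I)\ge g(A)+t$. Letting $\epsilon\to0$ proves the lemma. $\blacksquare$
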